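# Worst-Case Sparse Matrix Factorization at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of approximating a matrix $M$ by a product $UV^\top$ in which $U$ and $V$ have $r$ columns and $k$-sparse rows, so as to minimize the number of wrong entries. Chen, Song, Tao and Zhang introduced the symmetric Boolean case. They solved random noiseless instances and gave a quasipolynomial-time additive approximation for arbitrary ones.

Our main result is a relative-error algorithm for every input, every rank and every field. For fixed $k$ and $\epsilon$, it runs in deterministic polynomial time and errs on at most $1+\epsilon$ times the optimal number of entries. Its factors have $K$-sparse rows and $Kr$ columns, where $K$ depends only on $k$ and $\epsilon$. In particular, any exact product of two row-sparse matrices can be efficiently refactored with bounded sparsity, without randomness, incoherence or genericity. The main tool is a way to round a covering linear program with no logarithmic loss, based on the Littlestone dimension of zero patterns.

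## 1 Introduction

Writing a matrix as a product of structured factors is a basic task in data analysis. The standard worst-case algorithms for nonnegative factorization [AGKM12] and for near-optimal $\ell_0$ approximation [BBB+19, CFG+24] run in polynomial time only when the inner dimension $r$ is very small. Chen, Song, Tao and Zhang [CSTZ22] drew attention to a second parameter, the number $k$ of nonzero entries in each row of the factors. Their problem, $\mathsf{SSBMF}$, is to minimize $\|M-WW^\top\|_0$ over $W\in\{0,1\}^{m\times r}$ with $k$ ones per row. The product is taken over the reals or over the Boolean semiring.

We consider the version with arbitrary coefficients. Given a matrix $M\in\mathbb F^{m\times n}$ over a field $\mathbb F$, let
$$\mathrm{OPT}_{r,k}(M)=\min\big\{\|M-UV^\top\|_0:\ U\in\mathbb F^{m\times r},\ V\in\mathbb F^{n\times r}\text{ have at most $k$ nonzeros per row}\big\}.$$
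We think of $k$ as fixed and of $r$ as unrestricted. This regime arises in several ways.

**Weighted Overlapping Communities.** Suppose each individual belongs to at most $k$ of many communities, with arbitrary signed strengths. The interaction matrix is then a product as above, and $\mathrm{OPT}$ counts grossly corrupted measurements.

**Intersection Matrices of Hypergraphs.** If $W$ is the incidence matrix of a $k$-uniform hypergraph, then $WW^\top$ lists the sizes of the pairwise intersections of its hyperedges. By inclusion–exclusion, the Boolean product, which encodes the line graph, is also a sparse product over the reals, with sparsity at most $2^k$.

**Compressed Linear Maps.** A sparse product can be stored and applied with $O(k(m+n))$ operations, even when it has full rank. Examples include sums of a few block-diagonal matrices with low-rank blocks, each hidden by its own permutations.

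Minimizing the error exactly is NP-hard already for $r=k=1$ [GV18], as is recognizing line graphs of hypergraphs [PRT81]. The latter result led [CSTZ22] to assume that $W$ is random. We ask whether sparsity alone makes the problem tractable, once the output may be larger by a constant factor.

### 1.1 Our Results

**Theorem 1.1** (Worst-case guarantee, informal version of Theorem 5.5). *For all $k$ and $\epsilon>0$ there are a constant $K$ and a deterministic polynomial-time algorithm with the following guarantee. Given any matrix $M$ over any field and any $r$, it outputs $\widehat U,\widehat V$ with $K$-sparse rows and at most $Kr$ columns such that*
$$\|M-\widehat U\widehat V^\top\|_0\le(1+\epsilon)\,\mathrm{OPT}_{r,k}(M).$$

To our knowledge this is new even when $\mathrm{OPT}=0$ and the number of output columns is unrestricted.

The worst-case algorithm of [CSTZ22] takes time $m^{O(k^2\log r/\epsilon)}$ and has error $\mathrm{OPT}+\epsilon m^2$. A random instance has only about $k^2m^2/r$ nonzero off-diagonal entries, so this bound says little when $r\gg k^2/\epsilon$. For their problem we obtain the following.

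**Corollary 1.2** (Symmetric case). *Given a symmetric rational matrix $M$, one can find in polynomial time a matrix $\widehat W$ with $K$-sparse rows and at most $Kr$ columns, and a diagonal sign matrix $D$, such that $\|M-\widehat WD\widehat W^\top\|_0$ is at most $1+\epsilon$ times the optimum of $\mathsf{SSBMF}$ over the reals. Here $K=K(k,\epsilon)$.*

**Connection to Equality Labelings.** An *equality test* is a matrix of the form $\mathbf 1[f(a)=g(b)]$. Boolean functions of a few such tests are studied in communication complexity and graph labeling [HHH23, HWZ22]. We show that such a description can be found from the matrix alone, even after corruption.

**Corollary 1.3.** *Fix $q$ and $\epsilon>0$. Given any $0/1$ matrix, one can find in polynomial time a parity of $O_{q,\epsilon}(1)$ equality tests whose error is at most $1+\epsilon$ times that of the best Boolean function of $q$ equality tests.*

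**Remark 1.4** (Limitations). The constant $K$ and the exponent of the running time are computable but very large. Unlike the factors in [CSTZ22], ours need not be Boolean or exactly $k$-sparse. We do not treat the Frobenius norm.

### 1.2 Related Work

**Comparison to [CSTZ22].** Their average-case algorithm recovers $W$ itself by tensor decomposition, and their worst-case algorithm reduces to a dense constraint satisfaction problem. We use neither method. Recovering the original factors is impossible in our setting, since they need not be unique. Robust recovery for dense random intersection graphs is studied in [GRS25].

**$\ell_0$ Low-Rank Approximation.** This is the case $k=r$. For constant $r$, approximation schemes are known over finite fields [BBB+19] and over the reals [CFG+24]. For large $r$, the bicriteria algorithm of [BKW17] has a ratio that grows with $r$ and $\log n$.

**Sparse Factorization and Dictionary Learning.** Provable recovery algorithms typically assume random coefficients or incoherence [SWW12, NP13, AGM14]. Bhaskara and Tai [BT19] give worst-case bicriteria guarantees with one sparse factor, under a norm bound and with additive error $\epsilon\|M\|_F^2$. Least-squares factorization is NP-hard even when both supports are given [LRG23]. A recent greedy decomposition into weighted bicliques comes with a descent guarantee [VGE+26].

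**Techniques.** Several ingredients adapt known ideas.

- Fact 3.1 is a form of color coding [AYZ95].
- Lemma 3.2 is an $\ell_0$ analogue of volume sampling [DRVW06].
- Lemma 3.5 uses the good-set argument of Malliaris and Shelah [MS14] and resembles globally stable learning [BLM20].
- Lemma 4.1 combines Borůvka-style merging with local-ratio charging [BE85].
- The branching in Lemma 4.3 follows the proof of the sunflower lemma [ER60].
- Lemma 5.1 extends the fact that a sparse matrix with nonzero diagonal has large rank (see [GRW18]).
- Lemma 5.3 uses exhaustive sampling [AKK95].

### 1.3 Miscellaneous Notation

Rows are indexed by $A$ and columns by $B$. A *rectangle* is a set $X\times Y\subseteq A\times B$, and its *area* is $|X||Y|$. The *ply* of a family of rectangles is the largest number of them that use one row or one column. We write $\circ$ for the entrywise product.

Let $\mathcal M(k,\ell)$ be the set of products $UV^\top$ in which $U$ has $k$-sparse rows $U_a$ and $V$ has $\ell$-sparse rows $V_b$. The column indices of the factors are called *labels*. The supports of $U_a$ and $V_b$ are denoted $S_a$ and $S_b$. A sum of matrices of rank at most $d$, supported on $w$ rectangles of ply $f$, lies in $\mathcal M(df,df)$ and needs at most $dw$ labels.

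The symbols $O(\cdot)$ and $\lesssim$ hide computable constants that depend only on the sparsity and accuracy parameters and on parameters declared constant. They never depend on $m$, $n$, $r$ or $\mathbb F$. Running times count field operations and zero tests. Every field element we compute comes from $O(1)$ input entries by $O(1)$ operations, so over $\mathbb Q$ the bit complexity is also polynomial.

## 2 Technical Overview

Let $M$ differ in $\rho$ entries from some $H\in\mathcal M(k,\ell)$. We first reach error $O(\rho)$ by induction on $k$.

### 2.1 Exposing One Label

If $H(a,b)\ne0$, then row $a$ holds one of the few labels of column $b$. So we try to cover the support of $M$ by rectangles whose rows lie in the supports of a few witness columns. Inside such a rectangle, the witnesses' labels contribute a matrix of constant rank, and each row has at most $k-1$ other labels. We guess the low-rank part, subtract it, and recurse. Inclusion–exclusion combines the answers.

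> **Algorithm 1:** $\mathrm{Factor}(M,k,\ell)$
> 1. If $k=0$, return $0$.
> 2. Compute the rectangles of Lemma 4.2.
> 3. For each nonempty set $T$ of them with nonempty intersection $R_T$, list candidate low-rank parts $P$ of $M[R_T]$ using Lemma 4.3, and let $\ell'$ be the constant from that lemma. Among the matrices $P+\mathrm{Factor}(M[R_T]-P,\,k-1,\,\ell')$, let $\widehat H_T$ be one closest to $M[R_T]$.
> 4. Return $\sum_T(-1)^{|T|+1}\widehat H_T$, with each term extended by zeros.

### 2.2 Covering with Constant Ply

Step 4 costs a factor exponential in the ply, so we cannot afford the logarithmic loss of independent rounding. A linear program gives each row and column a measure on witnesses, and the two measures of a nonzero entry overlap. The row and the column must then each choose $O(1)$ names, with at least one name in common.

Zero patterns of sparse products have bounded Littlestone dimension. Hence the majority pattern of a few random witnesses equals one fixed set with constant probability. Without noise, this set can serve as the name. Noise blurs it at a scale that varies from column to column. We handle all scales together using a clustering of constant depth.

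### 2.3 Reaching $Kr$ Labels and Ratio $1+\epsilon$

A rank argument reduces the number of labels to $O(r)$. The residual then has $O(\rho)$ nonzero entries, so it is enough to approximate it up to a small fraction of that number. We reduce this task to dense subproblems of total area $O(\rho)$.

**Roadmap.** Section 3 collects tools. Section 4 analyzes Algorithm 1. Section 5 proves Theorem 1.1, and Section 6 proves the corollaries.

## 3 Preliminaries

### 3.1 Cells and Blocks

Suppose rows carry label sets $S_a$ of size at most $k$, and columns carry label sets $S_b$ of size at most $\ell$. For a set $T$ of labels, put
$$R_T=\{(a,b):T\subseteq S_a\cap S_b\},\qquad Z_T=\{(a,b):S_a\cap S_b=T\}.$$
The set $R_T$ is a rectangle. We call $Z_T$ a *cell* of *level* $|T|$.

Color each label red, blue or green, independently and uniformly. Let $X_T$ be the set of rows that have no blue label and whose green labels are exactly $T$. Let $Y_T$ be the set of columns that have no red label and whose green labels are exactly $T$. We call $X_T\times Y_T$ a *block*. The following is immediate.

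**Fact 3.1.** *The sets $X_T$ are pairwise disjoint, as are the sets $Y_T$, and $X_T\times Y_{T'}\subseteq Z_{T\cap T'}$. Each entry of $Z_T$ lies in $X_T\times Y_T$ with probability at least $3^{-k-\ell}$. If the labels come from $H\in\mathcal M(k,\ell)$, then $H$ has rank at most $k$ on every rectangle inside a cell.*

### 3.2 Random Bases

**Lemma 3.2.** *Let finitely many vectors $w_b$ span a space of dimension $d$. Choose $I$ uniformly among the index sets of bases, and write $w_b=\sum_{b'}c_{b,b'}w_{b'}$ with $c_{b,b'}=0$ for $b'\notin I$. Then the matrix $\Pr[c_{b,b'}\ne0]$ has all row and column sums at most $d$.*

*Proof.* The bound on row sums is clear. For $b\ne b'$, we have $c_{b,b'}\ne0$ exactly when $b'\in I$, $b\notin I$ and $I-b'+b$ is a basis. This exchange is a bijection onto the bases with $c_{b',b}\ne0$. So the matrix is symmetric. ∎

**Corollary 3.3.** *The support of a matrix $E$ of rank at most $d$ can be covered by at most $d$ rectangles of total area at most $d\|E\|_0$.*

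*Proof.* Apply Lemma 3.2 to the columns of $E$. For $b'\in I$ take the rectangle $\mathrm{supp}(w_{b'})\times\{b:c_{b,b'}\ne0\}$. These rectangles cover the support, and their expected total area is at most $d\|E\|_0$. ∎

### 3.3 Zero Patterns

Place an element of $A$ at each internal node of a complete binary tree. A subset of $A$ traces a path from the root by turning right exactly at the elements it contains. A family of subsets *shatters* the tree if its members trace every root-to-leaf path. Its *Littlestone dimension* is the largest depth of a shattered tree. This is at least its VC dimension [Lit88].

For $\omega=(b_1,\dots,b_t)\in B^t$, let $\mathrm{maj}_H(\omega)$ be the set of rows $a$ such that $H(a,b_i)\ne0$ for more than $t/2$ indices $i$. For $t=1$ this is the support of a column.

**Lemma 3.4.** *For $H\in\mathcal M(k,\ell)$ and constant $t$, the family $\{\mathrm{maj}_H(\omega):\omega\in B^t\}$ has Littlestone dimension $O(1)$.*

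*Proof.* Consider a path with rows $a_1,\dots,a_h$ in a shattered tree of depth $h$, and a column $b$. Let $u_i$ be $U_{a_i}$ with the coordinates outside $S_b$ set to zero, so that $H(a_i,b)=\langle u_i,V_b\rangle$. Make the following record.

- For each $x\in S_b$ that occurs along the path, note the first $i$ with $x\in S_{a_i}$ and the position of $x$ in $S_{a_i}$.
- Flag $i$ if $H(a_i,b)=0$ and $u_i$ is outside the span of the earlier flagged vectors.

The record has at most $2\ell$ items, each with at most $h(k+1)$ possible values. Together with $a_1,\dots,a_i$, it determines $u_1,\dots,u_i$. Moreover, $H(a_i,b)=0$ exactly when $u_i$ lies in the span of the vectors flagged up to time $i$.

So the records of $b_1,\dots,b_t$ along the path of $\mathrm{maj}_H(\omega)$ let us retrace that path from the root. Hence $2^h\le(h(k+1)+1)^{2\ell t}$. ∎

We use the Vapnik–Chervonenkis theorem [VC71] in the following form. For a set system of VC dimension $d$ and any distribution, $O(d+1)$ independent samples estimate the probabilities of all its sets within $1/5$, with probability at least $1/2$.

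**Lemma 3.5.** *There are constants $t$ and $\beta_0>0$ with the following property. For every $H\in\mathcal M(k,\ell)$ and every distribution $\nu$ on $B$, the set $\mathrm{maj}_H(\omega)$ takes one fixed value with probability at least $\beta_0$ when $\omega\sim\nu^{\otimes t}$.*

*Proof.* Let $d$ bound the Littlestone dimension of the column supports. Suppose some row $a$ has $\Pr_{b\sim\nu}[H(a,b)\ne0]\in[1/4,3/4]$. This row splits the columns in the support of $\nu$ into two families. One of them has smaller Littlestone dimension than their union, since otherwise two shattered trees could be joined at $a$. Condition on that family and repeat.

After at most $d$ steps we have conditioned on an event of probability at least $4^{-d}$, and every row is nonzero with probability below $1/4$ or above $3/4$. By Lemma 3.4 applied to $H^\top$, the row supports have bounded VC dimension. So for a constant $t$, with conditional probability at least $1/2$, the majority set consists exactly of the rows of the second kind. Take $\beta_0=4^{-dt}/2$. ∎

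## 4 Constant-Factor Algorithm

Section 4.1 builds the names used in rounding, and Section 4.2 builds the cover. Section 4.3 removes a low-rank part, and Section 4.4 completes the induction. The algorithms see only $M$ and the parameters, so each guarantee holds for every comparison matrix $H$.

In Sections 4.1 and 4.2, fix $H\in\mathcal M(k,\ell)$ with $k\ge1$ and put $\rho=\|M-H\|_0$. Let $\eta(b)$ be the number of entries of column $b$ in which $M$ and $H$ differ. Take $t,\beta_0$ from Lemma 3.5. Give $\Omega=B^t$ the pseudometric
$$\mathrm{dist}(\omega,\omega')=|\mathrm{maj}_M(\omega)\,\triangle\,\mathrm{maj}_M(\omega')|.$$
Functions on $B$ extend to $\Omega$ by summing over coordinates. Thus $|\mathrm{maj}_M(\omega)\triangle\mathrm{maj}_H(\omega)|\le\eta(\omega)$.

### 4.1 Hubs at All Scales

**Lemma 4.1.** *In polynomial time one can compute a function $\widehat\eta:B\to\mathbb Z_{\ge0}$ with $\sum_b\widehat\eta(b)\lesssim\rho$, and for each $\omega\in\Omega$ a list $\Lambda(\omega)\subseteq\Omega$ of $O(1)$ "hubs", with the following property. Suppose a nonempty set $P\subseteq\Omega$ has diameter at most $s$, and $\widehat\eta\le s$ on $P$. Then one can find a hub in $\bigcap_{\omega\in P}\Lambda(\omega)$ within distance $O(s)$ of every point of $P$.*

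*Proof.* Let $h$ exceed the bound of Lemma 3.4, and put $c=2^{h+2}$. Start with $\widehat\eta=0$.

*Clustering.* Put $\mathcal N_{-1}=\Omega$ and $\tau_0=\widehat\eta$. For $j=0,\dots,h-1$, scan $\mathcal N_{j-1}$ in nondecreasing order of $\tau_j$. If a point already kept in this scan lies within $c\tau_j(\omega)$ of $\omega$, make it the parent of $\omega$. Otherwise keep $\omega$ as its own parent. Let $\mathcal N_j$ be the set of kept points.

If $|\mathcal N_j|=1$, stop with success. Otherwise, for $\omega\in\mathcal N_j$, let $\omega^+$ be a nearest other point of $\mathcal N_j$, and set $\tau_{j+1}(\omega)=\mathrm{dist}(\omega,\omega^+)$. The scanning order gives
$$\tau_{j+1}(\omega)>c\max\{\tau_j(\omega),\tau_j(\omega^+)\}.\tag{1}$$

*Success.* Let $\Lambda(\omega)$ consist of the at most $h$ ancestors of $\omega$. Points of $P$ are within $s_0=cs$ of their ancestors in $\mathcal N_0$. Suppose they are within $s_j\ge s$ of their ancestors in $\mathcal N_j$, and that these ancestors are not all equal. Then each of these ancestors has $\tau_{j+1}\le s+2s_j\le3s_j$. So we may take $s_{j+1}=(1+3c)s_j$. The first common ancestor of $P$ is the required hub.

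*Failure.* Suppose $|\mathcal N_{h-1}|\ge2$. Let $\mathcal T_0(\omega)$ be a single leaf $\omega$. For $\omega\in\mathcal N_j$, let $\mathcal T_{j+1}(\omega)$ be the binary tree with subtrees $\mathcal T_j(\omega)$ and $\mathcal T_j(\omega^+)$. By (1) and induction, every leaf $\lambda$ of $\mathcal T_j(\omega)$ satisfies
$$\mathrm{dist}(\lambda,\omega)+\widehat\eta(\lambda)\le2\tau_j(\omega).$$
Take one tree of depth $h$, and let $B_0$ be the set of at most $t2^h$ columns occurring in its leaves.

We claim that $\eta(b)>\widehat\eta(b)$ for some $b\in B_0$. Suppose not. Consider a subtree $\mathcal T_{j+1}(\omega)$ and put $\tau=\tau_{j+1}(\omega)>0$. For each of its leaves $\lambda$, the set $\mathrm{maj}_H(\lambda)$ differs in at most $2\tau/c$ rows from $\mathrm{maj}_M(\omega)$ or from $\mathrm{maj}_M(\omega^+)$, according to the side on which $\lambda$ lies. In total these differences involve at most $\tau/2$ rows. So one of the $\tau$ rows of $\mathrm{maj}_M(\omega)\triangle\mathrm{maj}_M(\omega^+)$ belongs to all the sets $\mathrm{maj}_H(\lambda)$ on one side and to none on the other. Placing such a row at every node gives a shattered tree of depth $h$, a contradiction.

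After a failure, add $1$ to $\widehat\eta$ on $B_0$ and restart the clustering. This lowers $\sum_b(\eta(b)-\widehat\eta(b))_+$ by at least one. So there are at most $\rho\le mn$ failures, and $\sum_b\widehat\eta(b)\le t2^h\rho$. ∎

### 4.2 Covering the Support

**Lemma 4.2.** *In polynomial time one can find rectangles $A_\zeta\times B_\zeta$ of ply $O(1)$ that cover all but $O(\rho)$ nonzero entries of $M$. Moreover, there are label sets $J_\zeta$ of size $O(1)$ such that*
$$\sum_\zeta|\{a\in A_\zeta:S_a\cap J_\zeta=\emptyset\}|\cdot|B_\zeta|\lesssim\rho.\tag{2}$$

*Proof.* Let $G=\mathrm{supp}(M)$ and $\Gamma=k3^{k+\ell}$.

*The linear program.* The variables are nonnegative measures $y_a$ and $z_b$ on $B$, each of mass at most $\Gamma$. We require $y_a(b')=0$ for $(a,b')\notin G$, and
$$\textstyle\sum_bz_b(b')\le\Gamma\quad\text{for every }b'.\tag{3}$$
Put $\nu_{ab}=\min(y_a,z_b)$ pointwise, and minimize $\sum_{(a,b)\in G}(1-\nu_{ab}(B))_+$. With auxiliary variables this is a linear program.

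*Its value is $O(\rho)$.* Color the labels as in Section 3.1. In each block choose a random basis $I_T$ for the columns of $H[X_T,Y_T]$, with coefficients $c_{b,b'}$ as in Lemma 3.2. Set
$$z_b(b')=3^{k+\ell}\Pr[\exists T:\ b,b'\in Y_T,\ c_{b,b'}\ne0],$$
and for $(a,b')\in G$ set
$$y_a(b')=3^{k+\ell}\Pr[\exists T:\ a\in X_T,\ b'\in I_T].$$
These measures are feasible by Fact 3.1 and Lemma 3.2.

Suppose $H(a,b)\ne0$. Let $q(b')$ be $3^{k+\ell}$ times the probability that $(a,b)$ lies in a block and $c_{b,b'}\ne0$. Whenever $(a,b)$ lies in a block, some such $b'$ has $H(a,b')\ne0$. Hence $\sum_{b':H(a,b')\ne0}q(b')\ge1$. Also $q(b')\le z_b(b')$ always, and $q(b')\le y_a(b')$ when $(a,b')\in G$. Therefore
$$(1-\nu_{ab}(B))_+\le\sum_{b':\,M(a,b')\ne H(a,b')}z_b(b').$$
By (3), these terms sum to at most $\Gamma\rho$. The entries of $G$ at which $H$ vanishes contribute at most $\rho$.

*Rounding.* Take an optimal solution. Call $(a,b)\in G$ *served* if $\nu_{ab}(B)\ge1/2$. All but $O(\rho)$ entries of $G$ are served.

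Put $\beta=4^{-t}\beta_0$. For each served entry, find the least integer $s\ge0$ such that, for some $\omega_0\in\Omega$, the set
$$P_{ab}=\{\omega\in\mathrm{supp}\,\nu_{ab}^{\otimes t}:\ \mathrm{dist}(\omega,\omega_0)\le s,\ \widehat\eta(\omega)\le s\}$$
has $\nu_{ab}^{\otimes t}$-mass at least $\beta$. Assign to $(a,b)$ the hub $\zeta$ that Lemma 4.1 gives for $P_{ab}$. *Keep* the entry if $a\in\mathrm{maj}_M(\zeta)$. Let $A_\zeta\times B_\zeta$ be the smallest rectangle containing the kept entries with hub $\zeta$, and omit empty rectangles.

*Ply.* If $\zeta$ is assigned to an entry of column $b$, then $z_b^{\otimes t}\{\omega:\zeta\in\Lambda(\omega)\}\ge\beta$. The total mass is at most $\Gamma^t$ and the lists have size $O(1)$. So only $O(1)$ hubs are assigned in column $b$. The same argument with $y_a$ applies to rows.

*Distance to the hub.* Put $\sigma_b=\sum_{b'}z_b(b')(\eta+\widehat\eta)(b')$. By (3), $\sum_b\sigma_b\lesssim\rho$. By Markov's inequality, the columns with $\eta+\widehat\eta>4\sigma_b$ have $z_b$-mass at most $1/4$. For a served entry, the remaining columns therefore have $\nu_{ab}$-mass at least $1/4$.

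Apply Lemma 3.5 to $\nu_{ab}$ conditioned on these columns. We get a set of tuples of mass at least $\beta$ on which $\mathrm{maj}_H$ is constant and $\eta+\widehat\eta\le4t\sigma_b$. This set has diameter at most $8t\sigma_b$, so $s\le8t\sigma_b$. Consequently
$$\mathrm{dist}(\omega,\zeta)\lesssim\sigma_b\quad\text{for all }\omega\in P_{ab}.\tag{4}$$

*Entries that are not kept.* Fix $b$ and $\zeta$. Suppose $(a,b)$ has hub $\zeta$ and is not kept. By the support condition on $y_a$, every $\omega\in P_{ab}$ has $a\in\mathrm{maj}_M(\omega)\setminus\mathrm{maj}_M(\zeta)$. Integrate $|\mathrm{maj}_M(\omega)\setminus\mathrm{maj}_M(\zeta)|$ against $z_b^{\otimes t}$ over the tuples that satisfy the distance bound in (4). The integral is $O(\sigma_b)$, and each such $a$ contributes at least $\beta$. Summing over $b$ and its $O(1)$ hubs shows that only $O(\rho)$ served entries are not kept.

*The sets $J_\zeta$.* Choose $b\in B_\zeta$ with least $\sigma_b$, and an entry $(a,b)$ with hub $\zeta$. Since $\int\eta\,dz_b^{\otimes t}\le t\Gamma^{t-1}\sigma_b$, some $\omega=(b_1,\dots,b_t)\in P_{ab}$ has $\eta(\omega)\lesssim\sigma_b$. Put $J_\zeta=\bigcup_iS_{b_i}$.

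Every row in $\mathrm{maj}_H(\omega)$ has a label in $J_\zeta$, and $A_\zeta\subseteq\mathrm{maj}_M(\zeta)$. So at most $\mathrm{dist}(\omega,\zeta)+\eta(\omega)\lesssim\sigma_b$ rows of $A_\zeta$ miss $J_\zeta$. The term of $\zeta$ in (2) is thus $O(\sum_{b'\in B_\zeta}\sigma_{b'})$. Summing over $\zeta$ and using the ply bound gives (2). ∎

### 4.3 Removing a Low-Rank Part

The next lemma lets $\ell$ grow but leaves $k$ unchanged, as the induction requires.

**Lemma 4.3.** *Fix constants $j,k,\ell$. There are a constant $\ell'$ and a polynomial-time algorithm that, given $M$, lists matrices $P$ of rank $O(1)$ with the following property. Suppose $\|M-H\|_0\le\rho$, where $H$ is the sum of a matrix of rank at most $j$ and a matrix in $\mathcal M(k,\ell)$. Then for some listed $P$, the matrix $M-P$ differs in $O(\rho)$ entries from a member of $\mathcal M(k,\ell')$.*

*Proof.* Write $H=UV^\top$ using $j$ *global* labels for the low-rank part and *ordinary* labels for the rest. In this proof $S_a$ and $S_b$ contain only ordinary labels, and $\eta(a)$ counts the errors in row $a$. Let $v_x$ be column $x$ of $V$. Let $U_a|_T$ be $U_a$ with all ordinary coordinates outside $T$ set to zero. Put $q=2\ell+1$.

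*Choosing reference rows.* For the analysis, build a tree whose nodes are sets $T$ of ordinary labels, with root $\emptyset$. At node $T$, let $A_1=\{a:T\subseteq S_a\}$. For $g=1,\dots,q$, let $I_g\subseteq A_g$ index a basis of $\{U_a|_T:a\in A_g\}$, chosen greedily in nondecreasing order of $\eta$. Then put
$$F_g=\bigcup_{a\in I_g}S_a\setminus T,\qquad A_{g+1}=\{a\in A_g:S_a\cap F_g=\emptyset\}.$$
The sets $F_g$ are pairwise disjoint and have size $O(1)$. The children of $T$ are the sets $T\cup\{x\}$ with $x\in\bigcup_gF_g$. The depth is at most $k$, so the tree has $O(1)$ nodes.

A row in $A_1\setminus A_{q+1}$ contains a child of $T$. Hence every row $a$ lies in $A_{q+1}$ at some node $T_a\subseteq S_a$. Define the *frame* of $a$ to be this node together with its sets $I_1,\dots,I_q$, after deleting from them all rows $i$ with $\eta(i)>\eta(a)$. There are only $O(1)$ distinct frames. By the greedy choice, each of the $q$ shortened families still has $U_a|_{T_a}$ in its span.

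*Decoding a frame.* Fix a frame $(T,I_1,\dots,I_q)$. For $c=(c^1,\dots,c^q)\in\prod_g\mathbb F^{I_g}$, define
$$\phi_{g,b}(c)=\sum_{i\in I_g}c^g_i\,M(i,b).$$
Call a column $b$ *clean* if $M(i,b)=H(i,b)$ for all $i\in\bigcup_gI_g$. Call $g$ *good* for $b$ if $F_g\cap S_b=\emptyset$. At least $\ell+1$ indices are good for each $b$. If $b$ is clean and $g$ is good, then $M(i,b)=\langle U_i|_T,V_b\rangle$ for all $i\in I_g$.

Let $\mathcal C$ be the subspace on which $\phi_{g,b}=\phi_{g',b}$ for all clean $b$ and all $g,g'$ good for $b$. Define a linear map $\Phi:\mathcal C\to\mathbb F^B$ as follows. If more than half of the $q$ functionals $\phi_{g,b}$ coincide on $\mathcal C$, coordinate $b$ of $\Phi$ is that functional. Otherwise it is zero.

For a row $a$ with this frame, choose $c$ such that $\sum_ic^g_iU_i|_T=U_a|_T$ for every $g$. Then $c\in\mathcal C$, and $\Phi(c)_b=\langle U_a|_T,V_b\rangle$ for every clean $b$. Only $O(\eta(a))$ columns are not clean.

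Let $\mathcal L$ be the sum of the images of $\Phi$ over all frames. It has dimension $d=O(1)$, and we have shown that
$$M_a=\lambda_a+\sum_{x\in S_a\setminus T_a}U_{a,x}v_x+e_a,\qquad\lambda_a\in\mathcal L,\quad\sum_a\|e_a\|_0\lesssim\rho.\tag{5}$$
Each $\mathcal C$ is cut out by $O(1)$ of its defining equations, and each equation is specified by a triple $(b,g,g')$. So $\mathcal L$ can be computed from $M$ and $O(1)$ indices. The algorithm enumerates all choices of these indices.

*Projecting.* Apply Lemma 3.2 to the coordinate functionals on $\mathcal L$. For $u\in\mathbb F^B$ put $(\Pi u)_b=\sum_{b'\in I}c_{b,b'}u_{b'}$. The map $\Pi$ has rank $d$ and fixes $\mathcal L$ pointwise, and $\mathbb E\|\Pi u\|_0\le d\|u\|_0$. So some basis $I$ gives $\sum_a\|\Pi e_a\|_0\lesssim\rho$.

The algorithm enumerates $I$ as well, and lists the matrix with rows $P_a=\Pi M_a$. By (5),
$$M_a-P_a=\sum_{x\in S_a\setminus T_a}U_{a,x}(v_x-\Pi v_x)+(e_a-\Pi e_a).$$
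We have $\Pi v_x=0$ unless $x\in S_{b'}$ for some $b'\in I$. So at most $(d+1)\ell$ of the vectors $v_x-\Pi v_x$ are nonzero at any one coordinate. ∎

### 4.4 The Recursion

**Theorem 4.4.** *For constants $k,\ell$, Algorithm 1 runs in polynomial time. It returns a factorization $\widehat H$ with $O(1)$-sparse rows such that $\|M-\widehat H\|_0\lesssim\|M-H\|_0$ for every $H\in\mathcal M(k,\ell)$.*

*Proof.* We induct on $k$, for all $\ell$ at once. The case $k=0$ is trivial. Let $k\ge1$ and $\rho=\|M-H\|_0$. If the cover has ply $f$, then the intersections $R_T$ have ply at most $2^f$.

For each $T$, pick $\zeta\in T$. Obtain $H_T$ from $H[R_T]$ by zeroing the rows that have no label in $J_\zeta$. Then $H_T$ is the sum of a matrix of rank at most $|J_\zeta|$ and a matrix in $\mathcal M(k-1,\ell)$. Put $\rho_T=\|M[R_T]-H_T\|_0$. Each entry lies in $O(1)$ of the $R_T$, so (2) gives $\sum_T\rho_T\lesssim\rho$.

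By Lemma 4.3 and induction, $\|M[R_T]-\widehat H_T\|_0\lesssim\rho_T$. By inclusion–exclusion, $\sum_T(-1)^{|T|+1}M[R_T]$ equals $M$ on the union of the cover and is zero elsewhere. So the output has $O(\rho)$ errors.

Each row and each column takes part in $O(1)$ terms, which gives the sparsity bound. The recursion has depth $k$ and polynomial branching. ∎

## 5 Approximation Scheme

Section 5.1 bounds the number of labels. Sections 5.2 and 5.3 give additive approximations, and Section 5.4 combines these results.

### 5.1 Reducing the Number of Labels

**Lemma 5.1.** *Fix constants $f,d\ge1$ and $\xi>0$, and let $r\ge1$. Suppose rows and columns carry at most $f$ labels each, and $E$ has rank at most $d$ on every rectangle inside a cell. Suppose also that $\|E-E'\|_0\le\rho$ for some $E'$ of rank at most $r$. Let $n_<$ be the number of nonzeros of $E$ at levels below $j$. Then $O(r)$ cells contain all but $\xi n_<+O(\rho)$ of its nonzeros at level $j$.*

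*Proof.* Fix a coloring. Consider the blocks with $|T|=j$ in which $E$ has a positive number $n'_T$ of nonzeros. Discard those in which $E$ and $E'$ differ in more than $n'_T/(2d)$ entries. The discarded blocks have $\sum n'_T\le2d\rho$.

By Corollary 3.3, each remaining block contains a rectangle of area at most $dn'_T$ with at least $n'_T/(2d)$ nonzeros of $E'$. Choose one of these nonzeros $(a_T,b_T)$ uniformly, independently for each block. Let $p_T$ and $q_T$ be the largest point probabilities of $a_T$ and of $b_T$. Then $p_Tq_T\le4d^3/n'_T$.

Sort the blocks by decreasing $n'_T$ and cut the list into groups of size $g\ge2r$. Take a full group, and let $n_0$ be the smallest $n'_T$ in it. Let $e$ count the nonzeros of $E'$ in the rectangles $X_T\times Y_{T'}$, for distinct $T,T'$ in the group.

Order the group by increasing $p_T$. Join $T$ to a later $T'$ if $E'(a_T,b_{T'})\ne0$. An independent set in this graph gives a nonsingular triangular submatrix of $E'$, so it has size at most $r$. By Turán's theorem, the graph has at least $g(g/r-1)/2\ge g^2/(4r)$ edges.

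On the other hand, $p_Tq_{T'}\le p_{T'}q_{T'}\le4d^3/n_0$, so the expected number of edges is at most $4d^3e/n_0$. Hence $gn_0\le16d^3re/g$.

The next group has $\sum n'_T\le gn_0$. By Fact 3.1, the numbers $e$ sum to at most $n_<+\rho$ over all groups. So for every coloring and every $n^*\ge0$,
$$\sum_{|T|=j}\min(n'_T,n^*)\le gn^*+2d\rho+16d^3\frac rg(n_<+\rho).\tag{6}$$

Now let $n_T$ count the nonzeros of $E$ in the cell $Z_T$. Let $n^*$ be the $(9^fg)$-th largest $n_T$ at level $j$. If there are fewer cells, we are done. We have $n'_T\le n_T$ and $\mathbb E\,n'_T\ge9^{-f}n_T$, so $\mathbb E\min(n'_T,n^*)\ge9^{-f}\min(n_T,n^*)$.

Take expectations in (6). The $9^fg$ largest cells contribute at least $gn^*$ to the left side. The other cells therefore hold at most $9^f\big(2d\rho+16d^3(r/g)(n_<+\rho)\big)$ nonzeros. Choose $g$ to be a large constant multiple of $r$. ∎

**Proposition 5.2.** *Suppose we are given a factorization $\widehat H$ with $O(1)$-sparse rows that differs in at most $\rho$ entries from a matrix of rank at most $r$. In polynomial time we can find a factorization $\widetilde H$ with $O(1)$-sparse rows and $O(r)$ labels such that $\|\widehat H-\widetilde H\|_0\lesssim\rho$.*

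*Proof.* Write $\widehat H=\sum_xu_xv_x^\top$ and use the cells of this factorization. For $j=1,2,\dots$ we maintain
$$E_j=\widehat H-\sum_{T\in\mathcal F_j}P_T.$$
Here $\mathcal F_j$ consists of $O(r)$ label sets of size less than $j$, each $P_T$ has rank $O(1)$ and is supported on $R_T$, and $E_j$ has $O(\rho)$ nonzeros below level $j$. Initially $\mathcal F_1=\emptyset$.

On any cell $Z_T$, the matrix $E_j$ agrees with
$$\sum_{x\in T}u_xv_x^\top-\sum_{T'\in\mathcal F_j,\ T'\subseteq T}P_{T'},$$
which has rank $O(1)$. For $|T|=j$, let $P_T$ be the restriction of this matrix to $R_T$.

Also, $E_j$ differs in at most $\rho$ entries from a matrix of rank $O(r)$. By Lemma 5.1, the $O(r)$ cells of level $j$ with the most nonzeros contain all but $O(\rho)$ of the nonzeros at that level. Add them to $\mathcal F_j$ to form $\mathcal F_{j+1}$. Subtracting $P_T$ clears $Z_T$ and otherwise affects only higher levels, so the invariant is preserved.

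After $O(1)$ steps all levels have been treated. Output the sum of the chosen $P_T$. The rectangles $R_T$ have ply $O(1)$, which gives the sparsity bound. ∎

### 5.2 Additive Error for Dense Matrices

For a set $Z$ of entries, let $\mathrm{err}_Z(P)$ count the entries of $Z$ at which $P\ne M$.

**Lemma 5.3.** *Given $M\in\mathbb F^{X\times Y}$ and $Z\subseteq X\times Y$, one can find in polynomial time a matrix $P$ of rank $O(1)$ such that $\mathrm{err}_Z(P)\le\mathrm{err}_Z(H)+\epsilon|X||Y|$ for every $H\in\mathcal M(k,k)$.*

*Proof.* We measure sets and errors as fractions of $|X||Y|$. Delete the labels held by fewer than $\epsilon|Y|/(2k)$ columns. This changes at most an $\epsilon/2$ fraction of $H$, and leaves at most $d=\lceil2k^2/\epsilon\rceil$ labels. So it suffices to come within $\epsilon/2$ of any $H$ of rank at most $d$.

A *cross* is a matrix $M[X,I']\,M[I,I']^{-1}M[I,Y]$ with $|I|=|I'|\le d$. The zero matrix counts as a cross. There are polynomially many crosses. Put $\gamma=\epsilon/4$ and $\gamma_1=\gamma^{(d+1)^2}/(d+1)^2$.

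*Claim.* Suppose $M=H$ on a set $D$ of density at least $\gamma$. Then $H$ equals a cross on some rectangle whose intersection with $D$ has density at least $\gamma_1$.

To see this, sample $a_0,\dots,a_d$ and $b_0,\dots,b_d$ uniformly and independently. By two applications of Jensen's inequality, all pairs $(a_i,b_j)$ lie in $D$ with probability at least $\gamma^{(d+1)^2}$. One of the sampled rows of $H$ lies in the span of the others, and likewise for the columns. By symmetry, with probability at least $\gamma_1$, all pairs lie in $D$ and the indices $a_0,b_0$ have this spanning property.

Fix the samples with positive index so that the conditional probability is still at least $\gamma_1$. Apart from $(a_0,b_0)\in D$, each remaining condition involves only $a_0$ or only $b_0$. These conditions therefore define a rectangle. Let $I\times I'$ be a maximal invertible submatrix of the fixed $d\times d$ array. Bordering the array by a row and a column of the rectangle does not increase its rank in $H$. So on the rectangle, $H$ equals the cross given by $I,I'$. This proves the claim.

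Start from $P=0$, and suppose the error of $P$ exceeds that of $H$ by more than $\epsilon/2$. By repeated use of the claim, at most $1/\gamma_1$ such rectangles cover all of $\{M=H\}$ except for a set of density $\gamma$. Overwriting $P$ by $H$ on their union lowers the error by at least $\epsilon/4$. The union splits into at most $4^{1/\gamma_1}$ disjoint rectangles, each inside one of the original ones. So overwriting $P$ by a single cross on a single rectangle gains at least $\gamma_2=4^{-1/\gamma_1}\epsilon/4$.

For a given cross, the gain is a sum over the rectangle of known weights in $\{0,\pm1\}$. Enumerate all tuples of $s=\lceil4/\gamma_2^2\rceil$ columns. For each tuple, select the rows with positive sum on it, and then the columns with positive sum on those rows. A random tuple from the best column set estimates each row's average on that set with expected error at most $s^{-1/2}$. So some tuple yields gain at least $\gamma_2/2$.

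Make such moves while any is found. There are at most $2/\gamma_2$ moves. Each takes a matrix of rank $p$ to one of rank at most $2p+d$. ∎

### 5.3 Additive Error for Sparse Matrices

**Proposition 5.4.** *In polynomial time one can find a factorization with $O(1)$-sparse rows and $O(r)$ labels whose error is at most $\mathrm{OPT}_{r,k}(M)+4\epsilon\|M\|_0$.*

*Proof.* Put $G=\mathrm{supp}(M)$ and $N=|G|$, and assume $N>0$. Let $H$ be optimal. Since the zero matrix is feasible, $\|H\|_0\le2N$. Let $\deg v$ count the entries of $G$ in the row or column $v$. Define
$$\mathrm{price}(X\times Y)=|X||Y|+\sum_{a\in X}\deg a+\sum_{b\in Y}\deg b+\frac Nr.$$

*Finding one rectangle.* We claim that there is a constant $\delta>0$ with the following property. If $D\subseteq G$ contains at least $\epsilon N$ nonzeros of $H$, then we can find a rectangle $Q$ with $|D\cap Q|\ge\delta\,\mathrm{price}(Q)$.

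Apply Lemma 5.1 at each level with $E=E'=H$. It shows that $O(r)$ cells contain all but $\epsilon N/2$ nonzeros of $H$. Some coloring puts at least $9^{-k}\epsilon N/2$ entries of $D\cap\mathrm{supp}(H)$ into the blocks of these cells. Cover the support of $H$ in each such block using Corollary 3.3. This gives $O(r)$ rectangles with ply at most $k$ and total area at most $2kN$. Their total price is $O(N)$. So one of them, say $Q_0$ with $x$ rows and $y$ columns, satisfies
$$|D\cap Q_0|>2\theta\,\mathrm{price}(Q_0)$$
for a constant $\theta\in(0,1)$.

Repeatedly delete from $Q_0$ any row $a$ with fewer than $\theta(y+\deg a)$ remaining entries of $D$, and any column $b$ with fewer than $\theta(x+\deg b)$. At most $2\theta\,\mathrm{price}(Q_0)$ entries are lost, so a nonempty rectangle $X\times Y$ survives. Its rows have degree at most $y/\theta$, and its columns have degree at most $x/\theta$.

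Fix $b\in Y$ and let $X_1=\{a\in X:(a,b)\in D\}$, so that $|X_1|\ge\theta x$. By Cauchy–Schwarz, there are at least $\theta^2y|X_1|^2$ triples $(a,a',b')\in X_1^2\times Y$ with $(a,b'),(a',b')\in D$. Some $a$ starts at least $\theta^3xy$ of them. Then
$$Q=\{a':(a',b)\in D,\ \deg a'\le y/\theta\}\times\{b':(a,b')\in D,\ \deg b'\le x/\theta\}$$
contains at least $\theta^3xy$ entries of $D$. It has at most $x/\theta$ rows and $y/\theta$ columns. Also $N/r<xy/(2\theta)$ by the choice of $Q_0$. Hence $\mathrm{price}(Q)\le4xy/\theta^2$. Enumerating $a,b,x,y$ proves the claim with $\delta=\theta^5/4$.

*A greedy cover.* Put $f=\lceil1/(\delta\epsilon)\rceil$. Let $D$ consist of the uncovered entries of $G$ whose row and column have each been used fewer than $f$ times. While the enumeration finds a rectangle with $|D\cap Q|\ge\delta\,\mathrm{price}(Q)$, add it to a family $\mathcal Q$ and update $D$.

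The total price of $\mathcal Q$ is at most $N/\delta$. So $\mathcal Q$ has at most $r/\delta$ members and total area at most $N/\delta$. Its ply is at most $f$. The rows and columns used $f$ times have total degree at most $N/(\delta f)\le\epsilon N$. By the claim, at most $2\epsilon N$ entries of $G\cap\mathrm{supp}(H)$ remain uncovered.

*Fitting the cells.* Now use the members of $\mathcal Q$ as labels, and define $R_T$ and $Z_T$ accordingly. We have $\sum_{T\ne\emptyset}|R_T|\le2^fN/\delta$. Put $\xi=\epsilon\delta2^{-f}$, and let $\mathcal F$ consist of the nonempty $T$ with $|R_T|\ge\xi^2N/r$. This family has $O(r)$ members and is closed under taking nonempty subsets. Two uses of Cauchy–Schwarz give
$$\sum_{\emptyset\ne T\notin\mathcal F}|R_T|\le\xi\sqrt{\frac Nr}\sum_{Q\in\mathcal Q}\sum_{T\ni Q}\sqrt{|R_T|}\le\xi\sqrt{\frac Nr}\;2^f\sum_{Q\in\mathcal Q}\sqrt{|Q|}\le\epsilon N.$$

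For $T\in\mathcal F$, apply Lemma 5.3 on $R_T$ with the set $Z_T$ and accuracy $\xi$, obtaining $P_T$. Output
$$\sum_{T\in\mathcal F}\mathbf 1_{R_T}\circ\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T\setminus T'|}P_{T'}.$$
This matrix has a factorization with $O(1)$-sparse rows and $O(r)$ labels. By Möbius inversion, it equals $P_T$ on $Z_T$ for $T\in\mathcal F$. It is zero on $Z_\emptyset$.

Its error exceeds that of $H$ by at most $\epsilon N$ on the cells of $\mathcal F$, by at most $2\epsilon N$ on $Z_\emptyset$, and by at most $\epsilon N$ elsewhere. ∎

### 5.4 Putting Everything Together

**Theorem 5.5** (Formal version of Theorem 1.1). *For every $k\ge1$ and $\epsilon\in(0,1)$ there is a computable constant $K$ such that the following holds over every field $\mathbb F$. Given $M\in\mathbb F^{m\times n}$ and $r\ge1$, a deterministic algorithm running in time $O((mn)^K)$ outputs $\widehat U\in\mathbb F^{m\times r'}$ and $\widehat V\in\mathbb F^{n\times r'}$ with $r'\le Kr$ and $K$-sparse rows, such that*
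$$\|M-\widehat U\widehat V^\top\|_0\le(1+\epsilon)\,\mathrm{OPT}_{r,k}(M).$$

*Proof.* We may assume $r\le km$, since no more labels can be used. Let $H$ be optimal, with error $\rho$. Theorem 4.4 gives a factorization that differs from $M$, and hence from $H$, in $O(\rho)$ entries. Since $H$ has rank at most $r$, Proposition 5.2 applies. It gives $\widetilde H$ with $C$-sparse rows, at most $Cr$ labels, and $\|M-\widetilde H\|_0\le C\rho$, for an integer $C=C(k)$.

The matrix $H-\widetilde H$ shows that $\mathrm{OPT}_{(C+1)r,\,k+C}(M-\widetilde H)\le\rho$. Apply Proposition 5.4 to $M-\widetilde H$ with these parameters and accuracy $\epsilon/(4C)$. The result has error at most $\rho+\epsilon\rho$. Add $\widetilde H$ to it. ∎

## 6 Connections to $\mathsf{SSBMF}$ and Equality Labelings

*Proof of Corollary 1.2.* Run Theorem 5.5 over $\mathbb Q$ with accuracy $\epsilon/3$ to obtain $\widehat H$. Every feasible $WW^\top$ is among the matrices with which that theorem competes.

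Put $q=\lceil3/\epsilon\rceil$ and choose $\pi:[m]\to[q]$ at random. Let $\Theta(a,b)$ be $1$, $1/2$ or $0$ according as $\pi(a)$ is less than, equal to or greater than $\pi(b)$. Since $\Theta$ has rank at most $q$, we can write $\Theta\circ\widehat H=UV^\top$, with the sparsity and the number of labels multiplied by at most $q$. Output
$$UV^\top+VU^\top=(U+\tfrac12V)(U+\tfrac12V)^\top-(U-\tfrac12V)(U-\tfrac12V)^\top.$$

The diagonal of $\widehat H$ is unchanged. A pair of entries $(a,b),(b,a)$ on which $\widehat H$ has zero or two errors gains no errors. A pair with one error now has at most $1+1/q$ in expectation. Fix $\pi$ by the method of conditional expectations. ∎

*Proof of Corollary 1.3.* Work over $\mathbb F_2$. An equality test lies in $\mathcal M(1,1)$, and an entrywise product of equality tests is again an equality test. Expanding a Boolean function of $q$ tests into monomials therefore puts it in $\mathcal M(2^q,2^q)$. Apply Theorem 5.5 with $k=2^q$ and $r=km$.

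The output is the parity of the $K^2$ tests "the $i$-th label of $a$ equals the $j$-th label of $b$". Missing labels are replaced by symbols that match nothing on the other side. ∎

## References

- [AGKM12] S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. STOC 2012.
- [AGM14] S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT 2014.
- [AKK95] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC 1995.
- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.
- [BBB+19] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA 2019.
- [BE85] R. Bar-Yehuda, S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. Ann. Discrete Math., 1985.
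- [BKW17] K. Bringmann, P. Kolev, D. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. NIPS 2017.
- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BT19] A. Bhaskara, W. M. Tai. Approximate guarantees for dictionary learning. COLT 2019.
- [CFG+24] V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman, T. C. Wang. A PTAS for $\ell_0$-low rank approximation: solving dense CSPs over reals. SODA 2024.
- [CSTZ22] S. Chen, Z. Song, R. Tao, R. Zhang. Symmetric sparse Boolean matrix factorization and applications. ITCS 2022. arXiv:2102.01570.
- [DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. SODA 2006.
- [ER60] P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc., 1960.
- [GRS25] A. Göbel, J. Ruff, L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.
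- [GRW18] A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. IEEE Trans. Inf. Theory, 2018.
- [GV18] N. Gillis, S. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. Math. Oper. Res., 2018.
- [HHH23] L. Hambardzumyan, H. Hatami, P. Hatami. Dimension-free bounds and structural results in communication complexity. Israel J. Math., 2023.
- [HWZ22] N. Harms, S. Wild, V. Zamaraev. Randomized communication and implicit graph representations. STOC 2022.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- [LRG23] Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. SIAM J. Matrix Anal. Appl., 2023.
- [MS14] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Trans. AMS, 2014.
- [NP13] B. Neyshabur, R. Panigrahy. Sparse matrix factorization. arXiv preprint, 2013.
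- [PRT81] S. Poljak, V. Rödl, D. Turzík. Complexity of representation of graphs by set systems. Discrete Appl. Math., 1981.
- [SWW12] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT 2012.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.
- [VGE+26] A. Vialle, S. Gerasimov, A. Einizade, A. Ortega, F. Malliaros, J. Giraldo. A sparse low-rank biclique decomposition for graphs. arXiv:2611.25826.
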